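# Capture Implies Linear-Time Search for Stable Linear Multi-Robot Systems in Unimodal Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating a source with short-range sensors is a basic task for multi-robot systems. Dong et al. suggested that their distributed optimisation controller accomplishes it if each robot aims at the point of highest concentration within its sensor range. This paper asks whether that is true and how long the search takes. We consider heterogeneous linear robots with exponentially stable relative motion, all measuring one unimodal field (upper semicontinuous and quasi-concave, with a single local maximiser). Three properties, each required for all such fields, are proved equivalent:

- after its initial transient, the team converges to the source whenever one robot has it in range;
- the team converges from every initial state;
- the team finds the source in time linear in the initial error, even under small persistent disturbances.

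The constants are not explicit. They depend on the team, but not on the field or the distance. The properties hold for all admissible robots if the optimisation gain is small, and for non-peaking tracking loops up to a sharp threshold. They can fail under the original design rules: we construct a team whose distance from the source grows like $\sqrt k$.

**Keywords:** Cooperative Control, Source Seeking, Distributed Optimisation, Multi-robot Systems, Ball Oracle

## 1 Introduction

A common way to coordinate robots is to let a distributed optimiser generate references for local tracking loops. Dong, Li, Zhao, Ding and Huang [1] developed this design for heterogeneous discrete-time linear robots and proved convergence for fixed local targets. They illustrate the targets with a pollution source. Each robot aims at the most polluted point within three metres, and the team is said to reach the source as these targets are updated.

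Their theorem does not cover this example. The target now depends on the physical position of the robot, so the tracking loop feeds back into the optimiser. Moreover, a reading only confines the source to a half-space. At distance $D$, the pull on a robot may have a component of order $1/D$ towards the source. A Lyapunov argument based on distance therefore gives a search time of order $D^2$ and tolerates errors of order $1/D$.

We show that the behaviour at long range is decided at short range. Consider a stable linear team that never loses a source after one robot has seen it, whatever the unimodal field. Such a team finds every source in time $O(D)$, with an error tolerance independent of $D$. The reason is that a team which has not yet seen the source cannot distinguish the true field from one whose source lies at its best recent reading. That reading must therefore keep moving, and convexity limits how long it can move.

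The contributions are as follows.

1. For teams with stable relative motion in a common unimodal field, capture after a first sighting, global convergence and robust linear-time search are equivalent (Theorem 1). Hence such a team either fails in some field or has worst-case search time $\Theta(D)$.
2. These properties hold for all robots admitted in [1] when the gain is small enough (Theorem 2). For tracking loops of $H_\infty$ norm one, we find the exact gain threshold within the range allowed in [1], on every connected graph (Theorem 3).
3. The design rules of [1] alone do not guarantee success (Theorem 4). If the robots measure different fields with the same source, a convergent team can need quadratic time (Theorem 5).

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 contains the analysis, Section 5 gives the two counterexamples, and Section 6 concludes.

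## 2 Related Work

The reference generator in [1] is a discrete-time form of the primal–dual scheme of Wang and Elia [2]. Tang et al. [3] also combined such a generator with tracking controllers for linear agents. In these works the local costs are fixed. Cooperative source seeking is usually based on gradient estimates of a smooth field, as in Ögren et al. [4] and Michael et al. [5].

In optimisation, a routine that returns the best point of a ball is called a ball oracle; see Carmon et al. [6]. Consider one agent that jumps to this point at every step, with radius $R$ and a convex cost. Gruntkowska et al. [7] proved termination in $\lceil D^2/R^2\rceil$ steps. Richtárik and Li [8] improved this to $O(1+D/R)$ in fixed dimension, and showed that the constant must depend on the dimension. Theirs is the closest result to ours. Abdikarimova et al. [9] allowed persistent errors. Their cost-independent bound on the hitting time is quadratic and requires errors of order $R^2/D$.

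The linear bound in [8] holds because the trajectory is self-contracted, so that the length estimates of Manselli and Pucci [10] and Daniilidis et al. [11] apply. Robots with inertia and neighbours can overshoot and move down the field, and their trajectories need not be self-contracted. Table 1 shows the position of this paper.

*Table 1: Field-independent bounds on the search time in fixed dimension.*

| | One memoryless agent | Stable linear team with the capture property |
|---|---|---|
| Exact readings | $O(D^2)$ [7]; $\Theta(D)$ [8] | $\Theta(D)$, **this paper** |
| Persistent errors | $O(D^2)$ for errors $O(1/D)$ [9] | $\Theta(D)$ for errors of fixed small size, **this paper** |

Several of our tools have known antecedents. Counting steps with a finite net of directions comes from [11, 12]. Lemma 2 follows the interpolation viewpoint of Taylor et al. [13] and completes a nested convex family in the spirit of Longinetti et al. [14]. Deriving robustness from compactness of solutions is standard [15], as is the small-gain argument [16] in Theorem 3.

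## 3 Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B(y,R)$ is a closed ball in $\mathbb R^q$. Stacked vectors are written $Y=\mathrm{col}(y_i)$, and similarly $\Xi,\Lambda,\bar X,r,g,e$. A superscript $+$ denotes the value at the next step. In Section 4, $M$ and $a$ are positive constants that may change between statements. They never depend on the field, the initial state or the disturbance.

### 3.1 Graph Theory

The $N$ robots communicate over a positively weighted graph with Laplacian $\mathcal L=[l_{ij}]$, whose largest eigenvalue is $\lambda_{\max}$.

**Assumption 1.** The graph is undirected and connected.

### 3.2 Unimodal Fields

A field $c:\mathbb R^q\to\mathbb R$ is *unimodal with source* $y^*$ if all sets $\{c\ge t\}$ are closed and convex, $y^*$ is a global maximiser, and there is no other local maximiser.

**Lemma 1.** *A unimodal field has a unique maximiser $r$ on $\mathbb B(y,R)$, called the reading. The vector $g=r-y$ satisfies*
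$$\|g\|=\min\{R,\|y-y^*\|\},\qquad \langle g,p-r\rangle\ge0\ \text{ whenever } c(p)\ge c(r).\tag{1}$$

*Proof.* If $y^*$ lies in the ball, then $r=y^*$. Otherwise let $t$ be the maximum of $c$ on the ball. The convex set $\{c\ge t\}$ misses the open ball, since a common point would be a local maximiser. It therefore touches the ball at a single point, which is the projection of $y$ onto it. ∎

The next lemma says that (1) is the only constraint on readings.

**Lemma 2.** *Let $(y_m,r_m,R_m)$ be a family indexed by a set with a total preorder $\preceq$, and put $g_m=r_m-y_m$. Suppose that, for some point $y^*$ and all $m\preceq m'$,*
$$\|g_m\|=\min\{R_m,\|y_m-y^*\|\},\quad \langle g_m,y^*-r_m\rangle\ge0,\quad \langle g_m,r_{m'}-r_m\rangle\ge0.\tag{2}$$
*Then some unimodal field with source $y^*$ has reading $r_m$ on $\mathbb B(y_m,R_m)$ for every $m$.*

*Proof.* The sets $S_m=\overline{\mathrm{conv}}(\{y^*\}\cup\{r_{m'}:m'\succeq m\})$ are nested. By Zorn's lemma, extend them to a maximal nested family of closed convex sets containing $y^*$. By maximality, the family contains $\{y^*\}$ and $\mathbb R^q$, and it is closed under intersections and closures of unions. The functional
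$$I(S)=\int \mathrm{dist}(p,S)\,e^{-\|p\|^2}\,dp$$
is strictly decreasing on it. Let $S(p)$ be the smallest member containing $p$, and define $c(p)=I(S(p))$. This is largest at $y^*$.

The set $\{c\ge t\}$ is the union of the members with $I\ge t$. If it is nonempty, its closure is a member, and that member has $I\ge t$ by monotone convergence. Hence $\{c\ge t\}$ is closed and convex.

Let $S\ne\{y^*\}$ be a member, and let $S'$ be the closure of the union of all strictly smaller members. Then $S'=S$. Otherwise $S\cap(S'+\mathbb B(0,\varepsilon))$ would lie strictly between them for small $\varepsilon$, contradicting maximality. So every $p\neq y^*$ is a limit of points where $c$ is larger, and $c$ is unimodal.

If $r_m=y^*$, the reading is correct. Otherwise (2) gives $\|y^*-y_m\|>\|g_m\|$, so $\|g_m\|=R_m$, and $S_m$ meets $\mathbb B(y_m,R_m)$ only at $r_m$. Every other point $p$ of the ball has $S(p)\supsetneq S_m\supseteq S(r_m)$, hence $c(p)<c(r_m)$. ∎

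### 3.3 Problem Formulation

Robot $i$ has position $y_i\in\mathbb R^q$ and dynamics
$$x_i^+=A_ix_i+B_iu_i,\qquad y_i=C_ix_i.$$
Its sensor has range $R_i>0$, and its target $r_i(k)$ is the reading of a common unimodal field on $\mathbb B(y_i(k),R_i)$. We write $g_i=r_i-y_i$, so that $\|g_i\|\le R_i$. The robot *sees the source* when $\|y_i-y^*\|\le R_i$. The problem is to decide whether all $y_i$ converge to $y^*$, and to bound the search time uniformly over the fields.

## 4 Algorithm and Convergence Analysis

### 4.1 Control Algorithm for Linear Multi-Robot Systems

With the local costs $\|\xi-r_i\|^2$, the controller of [1] is
$$\begin{aligned}
u_i&=-K_ix_i+(G_i+K_i\Psi_i)\xi_i,\\
\xi_i^+&=\xi_i-\beta\Big[\sum_jl_{ij}(\xi_j+\lambda_j)+2(\xi_i-r_i)\Big],\\
\lambda_i^+&=\lambda_i+\beta\sum_jl_{ij}\xi_j.
\end{aligned}\tag{3}$$
The next assumption collects the design rules of [1].

**Assumption 2.** Each $(A_i,B_i)$ is controllable and $\begin{bmatrix}A_i-I&B_i\\C_i&0\end{bmatrix}$ has full row rank. The matrix $A_{i,c}=A_i-B_iK_i$ is Schur, $(A_i-I)\Psi_i+B_iG_i=0$, and $C_i\Psi_i=I$. The gain satisfies $0<\beta<3/4$ and $\bar\mu:=\beta\lambda_{\max}<1/2$.

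Put $\bar x_i=x_i-\Psi_i\xi_i$, $e_i=C_i\bar x_i=y_i-\xi_i$ and $v_i=\xi_i^+-\xi_i$. Then
$$v_i=-\beta\sum_jl_{ij}(\xi_j+\lambda_j)+2\beta(g_i+e_i),\qquad \bar x_i^+=A_{i,c}\bar x_i-\Psi_iv_i.\tag{4}$$
The *centre* $w$ is the mean of the $\xi_i$. Let $\eta=(\tilde\Xi,\tilde\Lambda)$ collect the deviations of the $\xi_i$ and $\lambda_i$ from their means, and call $\zeta=(\bar X,\eta)$ the *shape*. The mean of the $\lambda_i$ has no effect and is discarded. Each $y_i-w$ is linear in $\zeta$, and for constant matrices $F,\Gamma$,
$$w^+=w+\frac{2\beta}N\sum_i(g_i+e_i)+d_w,\qquad \zeta^+=F\zeta+\Gamma g+d_\zeta.\tag{5}$$
Here we have added an arbitrary disturbance $d=(d_w,d_\zeta)$, with $\|d\|_\infty=\sup_k\|d(k)\|$. It covers additive errors in readings, messages and actuators. In a moving frame, it also covers a slow translation of the field. A solution of (5) is called a *run*, and its error is $s=(w-y^*,\zeta)$.

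**Lemma 3.** *Under Assumptions 1 and 2, $s^+=F_0s+\Gamma_0\,\mathrm{col}(r_i-y^*)+d$ with $F_0$ Schur.*

*Proof.* This is the fixed-target stability of [1], which we verify directly. With $r$ as input, the generator drives the stable tracking loops in cascade. Its mean has eigenvalue $1-2\beta$. Each positive eigenvalue $\mu$ of $\beta\mathcal L$ contributes the polynomial $\chi(z)=(z-1)(z-1+\mu+2\beta)+\mu^2$. Since $\chi(1)>0$, $\chi(-1)>0$ and $\chi(0)<1$, its roots lie in the open unit disc. ∎

Far from the source the targets move with the robots, and the relevant matrix is $F$.

**Assumption 3 (stable relative motion).** $F$ is Schur.

**Remark 1.** Suppose that $F$ has an eigenvalue outside the closed unit disc. Since $g$ is bounded, some initial shapes then grow without bound in every field. The outputs are unbounded too, for otherwise Lemma 3 would bound $s$. Among teams that might succeed, Assumption 3 thus excludes only spectral radius exactly one.

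### 4.2 Convergence Analysis

The analysis has three parts. Section 4.2.1 gives a geometric counting lemma. Section 4.2.2 proves the equivalence, and Section 4.2.3 gives conditions on the gain under which the equivalent properties hold.

#### 4.2.1 A counting lemma

We need to bound the length of a sequence with bounded steps in which each point is separated from the convex hull of its successors. A slack $\varepsilon$ is included to allow induction on the dimension.

Let $\Delta\ge1$ and $\varepsilon\ge0$. A *$(\Delta,\varepsilon)$-chain* of length $n\ge1$ consists of points $p_0,\dots,p_n$, a target $p_*$, and vectors $\nu_k$ of norm at most one, such that for $0\le k<j\le n$,
$$\|p_{k+1}-p_k\|\le\Delta,\qquad\langle\nu_k,p_j-p_k\rangle\ge1-\varepsilon(j-k),\qquad\langle\nu_k,p_*-p_k\rangle\ge1-\varepsilon n.$$

**Lemma 4.** *For all $q\ge0$ and $\Delta\ge1$ there are $\varepsilon\in(0,1/2]$ and $M$ such that every $(\Delta,\varepsilon)$-chain in $\mathbb R^q$ satisfies $n\le M(1+\|p_*-p_0\|)$.*

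*Proof.* For $q=0$ and $\varepsilon=1/2$ there are no chains. Suppose the lemma holds in dimension $q-1$ with constants $\varepsilon',M'$.

Seen from an index $k<n$, give $p_j$ the age $j-k$ for $j>k$, and give $p_*$ the age $n$. For $\alpha\in(0,1]$, call such a point $P$ *fast* if $\varepsilon\cdot\mathrm{age}(P)\le\alpha\|P-p_k\|$. A fast point satisfies $\|P-p_k\|\ge1-\alpha\|P-p_k\|$, and hence $\|P-p_k\|\ge1/2$.

*Step 1: fast points lie in a pointed cone.* We claim that there is $\alpha=\alpha(q,\Delta)$ with the following property. For every $\varepsilon\le\varepsilon'/2$, every $(\Delta,\varepsilon)$-chain and every $k<n$, some unit vector $\theta_k$ satisfies
$$\langle\theta_k,P-p_k\rangle\ge\alpha\|P-p_k\|\quad\text{for all fast }P.\tag{6}$$

Otherwise take counterexamples with $\alpha\to0$, translated so that $p_k=0$. By separation and Carathéodory's theorem, there are at most $q+1$ fast points $P_i=L_in_i$, with $\|n_i\|=1$, and convex weights $\omega_i$ such that $\sum\omega_in_i\to0$. Pass to a subsequence and discard the terms whose weights tend to zero. Then $\omega_i\ge\omega>0$ and $\sum\omega_i\le1$. At least two terms remain, so some $P_i$ is one of the points $p_j$.

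Let $L=L_1$ be the smallest $L_i$, and put $\kappa=\omega\varepsilon'/(4\Delta^2)$. If $P_i=p_j$, then $j-k\ge L/\Delta>\kappa L$. So for $k\le t\le k+\kappa L$ we have $t<n$ and
$$\langle\nu_t,P_i-p_t\rangle\ge1-\alpha L_i\quad\text{for all }i.\tag{7}$$
Since $\|p_t\|\le\Delta\kappa L$, this gives $\langle\nu_t,n_i\rangle\ge-\alpha-\Delta\kappa$. Together with $\sum\omega_in_i\to0$, it eventually yields
$$|\langle\nu_t,n_1\rangle|\le2\Delta\kappa/\omega=\varepsilon'/(2\Delta).\tag{8}$$
Let $P$ be the convex combination of the $P_i$ with weights proportional to $\omega_i/L_i$. From $\sum\omega_i/L_i\ge\omega/L$ and (7), we get
$$\|P\|=o(L),\qquad\langle\nu_t,P-p_t\rangle\ge1-\alpha L/\omega.\tag{9}$$
Taking $t=k$ shows that $L\to\infty$.

Put $m=\lfloor\kappa L\rfloor$, and project $p_k,\dots,p_{k+m}$, the point $P$ and the vectors $\nu_t$ onto $n_1^\perp$. By (8), each $\langle\nu_t,p_j-p_t\rangle$ changes by at most $\varepsilon'(j-t)/2$, and $\langle\nu_t,P-p_t\rangle$ changes by at most $\varepsilon'm/2+o(L)$. By (9), the projections eventually form a $(\Delta,\varepsilon')$-chain of length $m$, whose target is the projection of $P$. The induction hypothesis gives $m\le M'(1+\|P\|)=o(L)$, a contradiction.

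Fix this $\alpha$. Cover the unit sphere by $J$ cells of diameter at most $\alpha/2$, and set
$$a=\frac{\alpha}{16J},\qquad b=\frac8\alpha,\qquad\varepsilon=\min\Big\{\frac{\varepsilon'}2,\frac{\alpha a}{b^{J+1}}\Big\}.$$
Consider any $(\Delta,\varepsilon)$-chain, translated so that $p_0=0$.

*Step 2: the chain spreads at a positive speed.* We claim that
$$\max_{j\le m}\|p_j\|\ge am\qquad(1\le m\le n).\tag{10}$$
At least $m/J$ indices $k<m$ have $\theta_k$ in one cell. Choose $\theta$ in that cell and put $f(j)=\langle\theta,p_j\rangle+2aj$. For such $k$ and every $j>k$, we have $f(j)-f(k)\ge\alpha/4$, by the following two cases.

- If $\|p_j-p_k\|\ge a(j-k)$, then $p_j$ is fast, and (6) gives $f(j)-f(k)\ge\frac\alpha2\|p_j-p_k\|\ge\alpha/4$.
- Otherwise $f(j)-f(k)\ge a(j-k)$. Also $a(j-k)>\|p_j-p_k\|\ge1-a(j-k)$, so $a(j-k)>1/2$.

Sum along these indices, from the first one $k'$ up to $m$. This gives $f(m)-f(k')\ge4am$, so $\|p_m-p_{k'}\|\ge2am$, and (10) follows.

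*Step 3: the target is far away.* Let $\rho=\max\{\Delta,\|p_*\|,\varepsilon n/\alpha\}$, and suppose that $an\ge b^{J+1}\rho$. For $i=1,\dots,J+1$, let $k_i$ be the first index with $\|p_{k_i}\|\ge b^i\rho$. By (10) it exists and $k_i\le2b^i\rho/a$. Also $\|p_{k_i}\|\le2b^i\rho$.

Two of these points, say $p_k$ and $p_j$ with $k<j$, have directions in the same cell. They satisfy $\|p_*\|\le\|p_k\|/b$ and $\|p_k\|\le2\|p_j\|/b$. Both $p_*$ and $p_j$ are fast from $k$, because $\|p_*-p_k\|\ge\rho\ge\varepsilon n/\alpha$ and $\|p_j-p_k\|\ge aj/4\ge\varepsilon j/\alpha$. However, the unit vectors from $p_k$ towards $p_*$ and towards $p_j$ have a sum of norm at most $\alpha/2+2/b+4/b<2\alpha$. This contradicts (6).

Hence $an<b^{J+1}\rho$. By the choice of $\varepsilon$, this forces $\rho=\max\{\Delta,\|p_*\|\}$. The lemma follows with $M=b^{J+1}\Delta/a$. ∎

#### 4.2.2 From capture to linear-time search

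Under Assumption 3, define the compact set
$$E=\Big\{\sum_{j\ge0}F^j\Gamma g^{(j)}:\ \|g_i^{(j)}\|\le R_i\text{ for all }i,j\Big\}.$$
Undisturbed runs approach $E$ exponentially and never leave it once they are in it. It therefore describes the shapes possible after the initial transient.

**Theorem 1.** *Let Assumptions 1–3 hold. The following are equivalent.*

**(a) Capture.** *In every unimodal field, all outputs converge to $y^*$ along every undisturbed run in which $\zeta(0)\in E$ and some robot sees the source at time $0$.*

**(b) Convergence.** *In every unimodal field, all outputs converge to $y^*$ along every undisturbed run.*

**(c) Robust linear-time search.** *There are $M,\delta>0$ and $\gamma\in(0,1)$ such that, in every unimodal field, every run with $\|d\|_\infty\le\delta$ has a time*
$$\tau\le M(1+\|s(0)\|)$$
*from which on all robots see the source and*
$$\|y_i(k)-y^*\|\le M(\gamma^{k-\tau}+\|d\|_\infty)\qquad(k\ge\tau).\tag{11}$$

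*Proof.* Clearly (c) implies (b), and (b) implies (a). Assume (a).

By Lemma 3, there is a norm in which $F_0$ contracts by a factor $\gamma\in(0,1)$. Let $\Omega$ be an open ball about $0$ in this norm, so small that $s\in\Omega$ implies $\|y_i-y^*\|<R_i$ for all $i$. In $\Omega$ we have $s^+=F_0s+d$. For small disturbances, $\Omega$ is therefore invariant, and (11) holds from the time of entry. It remains to bound that time.

*Step 1: capture is uniform.* We claim that there are $T\in\mathbb N$ and $\sigma>0$ such that, in every unimodal field,
$$\mathrm{dist}(\zeta(0),E)\le\sigma,\quad\min_i\big(\|y_i(0)-y^*\|-R_i\big)\le\sigma,\quad\|d\|_\infty\le\sigma\quad\Longrightarrow\quad s(T)\in\Omega.\tag{12}$$

Otherwise take a counterexample for each $(T,\sigma)=(n,1/n)$, in a field $c_n$ with source $0$. The initial states and the inputs $g$ are bounded. Preorder the pairs $(i,k)$ by the values $c_n(r_i(k))$. Along a diagonal subsequence, all states and readings converge, and each comparison between two pairs is eventually constant.

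By Lemma 1, each run satisfies the closed conditions (2), so the limit satisfies them with the limit preorder. By Lemma 2, the limit is an undisturbed run in some unimodal field. It starts as in (a), so its readings eventually equal the source, and $s(k)\to0$ by Lemma 3. Since $\Omega$ is open, the approximating runs with large $n$ lie in $\Omega$ at some fixed time. They are then still in $\Omega$ at time $n$, a contradiction.

*Step 2: the transient is short.* Choose $\delta\le\sigma$ small enough, and consider any run with $\|d\|_\infty\le\delta$ in a field $c$. By (5) and Assumption 3, $\mathrm{dist}(\zeta(k),E)\le\sigma$ for all $k\ge k_0$, where $k_0\le M\log(2+\|s(0)\|)$. Summing the first equation of (5) gives $\|w(k_0)-y^*\|\le M(1+\|s(0)\|)$. After $k_0$, the shape and the speed of the centre are bounded by constants.

Let $k_1\le\infty$ be the first time $k\ge k_0$ at which some robot sees the source.

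*Step 3: relocating the source.* Take a window $[t,t+T]\subset[k_0,k_1)$. Let $c_{\max}$ be the largest value of $c$ at a reading in this window, and put $S=\{c\ge c_{\max}\}$. We claim that
$$\mathrm{dist}(y_i(t),S)>R_i+\sigma\quad\text{for all }i.\tag{13}$$

Let $p\in S$. Throughout the window, Lemma 1 gives $\|g_j\|=R_j$ and $\langle g_j,p-r_j\rangle\ge0$, and hence $\|y_j-p\|\ge R_j$. So the readings of the window satisfy (2) with $p$ in place of $y^*$. By Lemma 2, there is a unimodal field with source $p$ in which the same state and disturbances produce the same motion on the window. If $\|y_i(t)-p\|\le R_i+\sigma$ for some $i$, then (12) applied to that field gives $\|y_j(t+T)-p\|<R_j$. This contradiction proves (13).

*Step 4: the best readings form a chain.* Let $t_0=k_0$, and let $p_0$ be a best reading at that time. As long as $t_l+T<k_1$, let $p_{l+1}$ be a best reading in $[t_l,t_l+T]$, taken at time $t_{l+1}$. By (13), $t_{l+1}>t_l$.

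The values $c(p_l)$ are nondecreasing. The closed convex set $\{c\ge c(p_{l+1})\}$ therefore contains $y^*$ and every $p_j$ with $j>l$. By (13), its distance from $p_l$ exceeds $\sigma$. So some unit vector $\nu_l$ satisfies $\langle\nu_l,p-p_l\rangle\ge\sigma$ on this set. By Step 2, $\|p_{l+1}-p_l\|\le\sigma\Delta$ for a constant $\Delta\ge1$.

Thus the points $p_l/\sigma$, with target $y^*/\sigma$, form a $(\Delta,0)$-chain. By Lemma 4, the construction stops after $n\le M(1+\|p_0-y^*\|/\sigma)$ steps. Hence
$$k_1\le k_0+(n+1)T\le M(1+\|s(0)\|).$$
Finally, (12) gives $s(k_1+T)\in\Omega$. Take $\tau=k_1+T$. ∎

**Remark 2.** The order in (c) is optimal. From $\zeta(0)=0$, the centre has bounded speed and the robots stay within a bounded distance of it. Seeing a source at distance $D$ therefore takes at least $aD-M$ steps.

**Remark 3.** The proof used only three facts: $w^+-w-d_w$ is linear in $(\zeta,g)$, each $y_i-w$ is linear in $\zeta$, and $F$ and $F_0$ are Schur. Theorem 1 holds for every linear scheme with this structure, including those with directed graphs, delays or momentum. For one memoryless agent with $w^+=r$, property (a) is immediate. The theorem then recovers the order of the bound in [8] for real-valued convex costs with a unique minimiser. The constant in [8] is explicit, whereas ours comes from compactness.

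#### 4.2.3 Conditions on the optimisation gain

By Theorem 1, it is enough to analyse runs that start near the source.

**Theorem 2.** *Fix the sensor ranges, a graph satisfying Assumption 1, and robots and tracking gains as in Assumption 2. There is $\beta_0>0$ such that Assumption 3 and properties (a)–(c) hold for all $0<\beta\le\beta_0$.*

*Proof.* In this proof, $\beta$ is small and the constants do not depend on it. We have $\eta^+=(I+\beta\mathcal M)\eta+\beta\mathcal B(g+e)$. The matrix $\mathcal M$ is Hurwitz, since it acts as $\lambda\begin{bmatrix}-1&-1\\1&0\end{bmatrix}$ for each positive eigenvalue $\lambda$ of $\mathcal L$. Let $\mathcal M^TP+P\mathcal M=-I$ and $\|\eta\|_P^2=\eta^TP\eta$. Choose a norm $\|\cdot\|_*$ in which $\mathrm{diag}(A_{i,c})$ is a contraction. By (4), for some $\gamma_0<1$,
$$\begin{aligned}
\|\eta^+\|_P&\le(1-2a\beta)\|\eta\|_P+M\beta(\|\bar X\|_*+\|g\|),\\
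\|\bar X^+\|_*&\le\gamma_0\|\bar X\|_*+M\beta(\|\eta\|_P+\|g\|).
\end{aligned}$$
The norm $U=\|\eta\|_P+(a/M)\|\bar X\|_*$ therefore satisfies $U^+\le(1-a\beta)U+(M+a)\beta\|g\|$. So $F$ is Schur, and $E$ is bounded uniformly in $\beta$. Every point of $E$ is a successor of a point of $E$, so the second inequality gives $\bar X=O(\beta)$ on $E$.

Consider a run as in (a), with $y^*=0$. Put $V=\|\Xi\|^2+\|\tilde\Lambda\|^2+\kappa\|\eta\|_P^2$, where $\kappa\in(0,1]$ is chosen below. Then $V(0)\le V_0$ for a constant $V_0\ge1$. Lemma 1 gives $\langle Y,g\rangle\le-\|g\|^2$, and $\Xi=Y+O(\beta)$. While $V\le V_0$, the increment of $\|\Xi\|^2+\|\tilde\Lambda\|^2$ is thus
$$-2\beta\,\Xi^T(\mathcal L\otimes I)\Xi+4\beta\langle\Xi,g+e\rangle+O(\beta^2)\le-4\beta\|g\|^2+O(\beta^2).$$
The increment of $\|\eta\|_P^2$ is at most $-\frac\beta2\|\eta\|^2+M'\beta\|g\|^2+O(\beta^2)$ for some $M'\ge1$. Take $\kappa=1/M'$.

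Since $\|g_i\|=\min\{R_i,\|y_i\|\}$, we have $\min\{V,1\}\le M(\|g\|^2+\|\eta\|^2+\beta^2)$. Therefore
$$V^+\le V-a\beta\min\{V,1\}+M\beta^2\qquad\text{whenever }V\le V_0.$$
For small $\beta$, it follows that $V\le V_0$ at all times and $\limsup V=O(\beta)$. So from some time on all robots see the source, and Lemma 3 gives convergence. This proves (a), and Theorem 1 gives the rest. ∎

For an explicit gain range, consider the transfer matrix from $\xi_i$ to $y_i$,
$$H_i(z)=C_i(zI-A_{i,c})^{-1}(I-A_{i,c})\Psi_i,\qquad H_i(1)=I.$$
Call the tracking loop *non-peaking* if $\|H_i(z)\|\le1$ for $|z|\ge1$. For example, when $B_i=C_i=I$, the choice $K_i=A_i-\vartheta I$ with $0\le\vartheta<1$ is non-peaking.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(i) If all tracking loops are non-peaking and*
$$4\beta<2-\bar\mu+\bar\mu^2/2,\tag{14}$$
*then Assumption 3 and properties (a)–(c) hold.*

*(ii) If the reverse strict inequality holds, then (b) fails for a team of non-peaking robots on the same graph.*

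If some edge has weight at least one, then $\lambda_{\max}\ge2$, and (14) already follows from Assumption 2.

*Proof.* (i) Take $y^*=0$. In an orthonormal eigenbasis of $\beta\mathcal L$, the transfer matrix from $r$ to $\Xi$ is diagonal with entries $2\beta/(D_\mu+2\beta)$, where
$$D_\mu(z)=z-1+\mu+\frac{\mu^2}{z-1}.$$
For $|z|=1$ and $z\ne1$, put $t=1-\mathrm{Re}\,z\in(0,2]$ and $m=\mu-\mu^2/2$. Direct expansion gives $\mathrm{Re}\,D_\mu=m-t$ and
$$|D_\mu|^2=2(1-\mu+\mu^2)(t-m)+\big[2\mu(1-\mu)^2-\mu^4\big]+\frac{\mu^4}{2t}.$$
The bracket is nonnegative for $\mu\le1/2$. So for $t>m$, the ratio $|D_\mu|^2/(t-m)$ is nonincreasing in $t$. At $t=2$ it equals $2-m$, which exceeds $4\beta$ by (14). Hence $|D_\mu|^2>4\beta(t-m)$, and this also holds for $t\le m$. Equivalently, $|D_\mu+2\beta|>2\beta$. By Lemma 3 and the maximum principle, the transfer matrix $\mathcal T$ from $r$ to $Y$ satisfies
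$$\|\mathcal T(z)\|<1\qquad(|z|\ge1,\ z\ne1).\tag{15}$$

Next we show that $F$ is Schur. An eigenvalue $z\ne1$ with $|z|\ge1$ would give a nonzero solution $s(k)=z^ks(0)$ of (5) with $g=d=0$, that is, with $r=Y$. Then $Y(0)=\mathcal T(z)Y(0)$, so $Y=0$ by (15), and $s=0$ by Lemma 3.

For the eigenvalue $1$, the shape is constant, so all $v_i$ equal one real vector $v$. By (4), $e_i=H_i'(1)v$, and so $v=\frac{2\beta}N\sum_iH_i'(1)v$. For real $z\ge1$ we have $\langle v,H_i(z)v\rangle\le\|v\|^2$, with equality at $z=1$. Thus $\langle v,H_i'(1)v\rangle\le0$, which forces $v=0$. Then (3) and (4) give $\zeta=0$. So $F$ is Schur.

Along an undisturbed run, $Y=\mathcal Tr+Y_0$, where $Y_0$ decays exponentially. Since $F$ is Schur, $Y(k)=O(k)$, so $\sum_k|\langle Y,Y_0\rangle|<\infty$. Lemma 1 gives $\|y_i\|^2\ge\|r_i\|^2+\|g_i\|^2$. By (15) and causality,
$$\sum_{k\le n}\big(\|r\|^2+\|g\|^2\big)\le\sum_{k\le n}\|Y\|^2\le\sum_{k\le n}\|r\|^2+2\sum_k|\langle Y,Y_0\rangle|.$$
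Hence $g\to0$, and $Y\to0$ by (1). This proves (b), and Theorem 1 gives the rest.

(ii) Take $A_i=B_i=C_i=K_i=\Psi_i=I$ and $G_i=0$, so that $H_i(z)=z^{-1}I$. With $g=0$, the characteristic equation of the mode $\bar\mu$ is $D_{\bar\mu}(z)+2\beta(1-1/z)=0$. Its left side is positive at $z=-1$ and tends to $-\infty$ as $z\to-\infty$. So $F$ has an eigenvalue below $-1$, and Remark 1 applies. ∎

## 5 Case Studies

Both cases are analytical, with $q=2$, $R_i=1$ and $y^*=0$. In each, we first design a run and then obtain its field from Lemma 2. These fields are not claimed to be continuous.

### Case A: The Robots Are Carried Away from the Source

Here the robots swing across a widening plume. The sideways pulls cancel, and the remaining pull points away from the source.

**Theorem 4.** *For every graph and gain allowed by Assumptions 1 and 2, there are identical robots satisfying Assumption 2, a unimodal field and an undisturbed run with $\|y_i(k)-y^*\|/\sqrt k\to1$ for all $i$. Assumption 3 also holds if $\bar\mu$ is below a positive bound depending only on $\beta$.*

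*Proof.* *The robots.* Let $X$ be the unit delay, and define
$$Q=\Big(1+\frac X3+\frac{8X^2}9\Big)^2\Big(1+\frac X3+\frac{20X^2}{21}\Big),\qquad\Theta=(1-X)Q.$$
All zeros of $Q$ lie outside the closed unit disc, $Q(1)<12$, and $\Theta=1+O(X^2)$. Modulo $X^2+1$,
$$\Theta\equiv\frac{(1-X)(1+3X)^2(1+7X)}{1701}\equiv-\frac{100}{1701}.\tag{16}$$
The polynomial
$$\frac{(1-\Theta)\big(1-(1-2\beta)X\big)}{2\beta X}=\sum_{j=1}^7h_jX^j$$
has $\sum h_j=1$. Let each robot store its last seven inputs and output $y_i(k)=\sum_j h_ju_i(k-j)$. Assumption 2 holds with $K_i=0$, $G_i=I$ and $\Psi_i=1_7\otimes I$. Robots started in identical states remain identical, the coupling vanishes, and the map from $r_i$ to $y_i$ is $1-\Theta$.

*Assumption 3.* Put $\Pi(z)=(1-(1-2\beta)/z)\,Q(1/z)$. It has no zeros in $|z|\ge1$, and $\Pi(1)>0$. With $g=0$, the mean mode has characteristic polynomial $z^7(z-1)\Pi(z)$, where the factor $z-1$ belongs to $w$. A mode $\mu>0$ has characteristic polynomial
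$$z^7\big[(z-1)^2\Pi(z)+\mu(z-1)+\mu^2\big].$$
For small $\mu$, seven roots lie in the open unit disc by continuity. The other two are $1+\mu\varsigma+o(\mu)$ with $\Pi(1)\varsigma^2+\varsigma+1=0$. Since $\mathrm{Re}\,\varsigma<0$, they lie in the disc too.

*The run.* We drop the robot index. Let $\epsilon_k$ repeat the pattern $+1,+1,-1,-1$. For large $k$, define
$$\psi(k)=\Theta\sqrt k=\frac{Q(1)}{2\sqrt k}+O(k^{-3/2}),\qquad\varphi=\sqrt{1-\psi^2},\qquad g(k)=\big(\epsilon_k\varphi(k),\psi(k)\big).$$
The increments of $\varphi$ are $O(k^{-2})$, so (16) gives $\Theta(-17.01\,\epsilon\varphi)=\epsilon\varphi+O(k^{-2})$. Apply the stable filter $1/Q$ to the error and sum from infinity. This produces a correction that cancels the error, tends to zero, and has increments $O(k^{-2})$. We obtain an exact solution of $\Theta r=g$ of the form
$$r(k)=\big(-\epsilon_k\ell(k),\sqrt k\,\big),\qquad\ell(k)\to17.01,$$
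with $|\ell(j)-\ell(k)|\le M(j-k)/(jk)$ whenever $j>k$ and $\epsilon_j=\epsilon_k$. Then $y=r-g=(1-\Theta)r$ is the response of the robots to $r$ from a suitable state.

*The field.* For $j>k$,
$$\langle g(k),r(j)-r(k)\rangle=\varphi(k)\big(\ell(k)-\epsilon_k\epsilon_j\ell(j)\big)+\psi(k)\big(\sqrt j-\sqrt k\big).$$
For large $k$, the first term is at least $-M(j-k)/(jk)$ and the second is at least $a(j-k)/j$, so the sum is positive. Also
$$\langle g(k),-r(k)\rangle\to17.01-Q(1)/2>0.$$
Since $\|g\|=1$, condition (2) holds from some time on, with the readings ordered by time. Start the run at that time and apply Lemma 2. ∎

### Case B: A Common Source Does Not Suffice

**Theorem 5.** *Take two robots with $y_i^+=\xi_i$, joined by an edge of weight one, and let $0<\beta<1/4$. There are two unimodal fields with the same source, one measured by each robot, with the following properties. Every undisturbed run converges to the source. Yet for all large $D$, some undisturbed run with $\|s(0)\|\le D$ does not see the source for $aD^2$ steps, where $a>0$ is a constant.*

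*Proof.* The proof of (b) in Theorem 3(i) used only that the source is common, so all undisturbed runs converge.

We build a run for $k\le-k_0$ in which robot 2 is the mirror image of robot 1 in the second axis. In the second coordinate, give both robots $\xi(k)=\kappa\sqrt{|k|}$ and $\lambda=0$. By (3), the second coordinate of the reading must be $\xi+(\xi^+-\xi)/(2\beta)$. The second coordinate of $g_i$ is then
$$\psi(k)=-\frac\kappa2\Big(1+\frac1{2\beta}\Big)|k|^{-1/2}+O(|k|^{-3/2}).$$
Put $\varphi=\sqrt{1-\psi^2}$, $g_1=(\varphi,\psi)$ and $g_2=(-\varphi,\psi)$.

In the first coordinate, take $w=0$ and the bounded shape $\sum_{j\ge0}F^j\Gamma g(k-1-j)$. This solves (5) by antisymmetry. The first coordinate of $r_1$ is then bounded independently of $\kappa$, and its increments are $O(k^{-2})$, like those of $\varphi$.

Choose $\kappa$ large, and then $k_0$ large. For $k<j\le-k_0$ we obtain $\langle g_1(k),-r_1(k)\rangle>0$ and
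$$\langle g_1(k),r_1(j)-r_1(k)\rangle\ge\frac{a(j-k)}{|k|}-\frac{M(j-k)}{|j||k|}\ge0.$$
Lemma 2 gives the field of robot 1, and its mirror image is the field of robot 2. Started at time $-n$, the run has initial error $O(\sqrt n)$ and does not see the source for $n-k_0$ steps. ∎

## 6 Conclusions

For a linear team with stable relative motion in a common unimodal field, capture after a first sighting is equivalent to robust search in linear time. The controller of Dong et al. has this property at small gains, and up to a sharp threshold when its tracking loops are non-peaking. Its original design rules do not by themselves prevent escape from the source.

Our constants come from compactness, and their dependence on the number of robots and on the graph remains open. We have also left open the boundary cases in which $F$ has spectral radius one or (14) holds with equality.
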